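# Competitive Task Systems with Noisy Query Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Paging, the server problem, list update and metrical task systems all describe a system that changes state as requests arrive. We study such problems in the *query prediction* model: the algorithm asks $\beta$ binary queries per request about its input, and an adversary corrupts some of the responses. This model has been analyzed for problems governed by one or two hidden numbers, such as contract scheduling and online bidding. We obtain tight results for every finite task system.

We first show that if a fraction $\varepsilon<1/2$ of the responses may be wrong, then each response is worth exactly $1-H(\varepsilon)$ error-free bits, where $H$ is the binary entropy. A deterministic algorithm with non-adaptive queries attains this value, even at error rates at which no code can recover the correct responses. Neither adaptivity nor randomization improves on it. Next, we give a single algorithm that needs no bound on the error. Among algorithms that receive their responses at a steady pace, it is asymptotically optimal at all error rates simultaneously. It also yields the exact Pareto frontier between the number of queries, the consistency and the cost per error. Last, we prove that its guarantee cannot be attained with non-adaptive queries.

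**Keywords:** Competitive analysis, algorithms with predictions, advice complexity, task systems, noisy queries.

## 1. Introduction

A cache, a fleet of servers or a self-adjusting list must be reconfigured before its future workload is known. Task systems [1] are the standard abstraction of this difficulty, and a little information about the future can remove it. To illustrate, suppose that every paging request comes with one bit, which tells whether an optimal solution keeps the page until its next request. These bits suffice for optimal paging [2].

Suppose now that an adversary may flip 40% of the bits. No error-correcting code can restore them. Codes of positive rate fail at an error fraction of $1/4$ [3], and they fail at $1/3$ even if each bit may depend on the earlier errors [4]. Nevertheless, our results show that 35 such bits per request allow a deterministic algorithm to be $(1+\delta)$-competitive, for every $\delta>0$.

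Error-free information is the subject of *advice complexity* [2, 5, 6]. In particular, Mikkelsen [7] gave general information-theoretic lower bounds, and showed that sublinear advice is equivalent to randomization for a broad class of problems. Erroneous information is the subject of *learning-augmented* algorithms, which have been designed for paging [8] and metrical task systems [9]. For two specific kinds of one-bit paging predictions, [10] proved guarantees that are linear in the optimal cost and in the number of wrong bits. Randomly corrupted guidance was studied in [11]. These works fix the meaning of a prediction in advance. We ask what the best possible choice of predictions can achieve.

### 1.1. Task systems with queries

In the query prediction model of Angelopoulos and Kamali [12], the algorithm chooses $k$ yes/no questions about its input. An unknown number $\eta$ of the responses are wrong, and the designer specifies a *tolerance* $\tau$, that is, an anticipated bound on $\eta$.

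Angelopoulos, Arsénio and Kamali [13] found the optimal consistency-robustness tradeoff of contract scheduling and online bidding in this model. They also gave an algorithm with adaptive queries for $\tau\le k/4$, and argued that adaptivity matters. The closest work on noisy responses is [14], which uses Rényi-Ulam games to obtain upper and lower bounds for time-series search, online bidding and fractional knapsack. These bounds do not match in general.

In all of these algorithms, the queries locate one or two numbers. The broader objective stated in [13] is to extend query predictions to other problems. We pursue it for problems with a long sequence of decisions, and answer three questions. How much is a noisy response worth? What can be guaranteed without a tolerance? When is adaptivity necessary?

### 1.2. Contribution

**Results.** Let the input have $n$ requests, and let $k=\lfloor\beta n\rfloor$. Our answers are expressed through one function $V_c(\lambda)$ of the task system. It does not involve queries, and it can be computed to any accuracy by solving a finite matrix game (Lemma 5).

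Our first result (Theorem 14) concerns a known tolerance $\tau=\varepsilon k$, with $\varepsilon<1/2$. Let $R(\rho)$ be the optimal competitive ratio with $\rho$ error-free bits per request. For all the problems named in the abstract, the optimal ratio with noisy responses is exactly
$$R\big(\beta(1-H(\varepsilon))\big).$$
The upper bound is deterministic and non-adaptive, whereas the lower bound allows randomization and adaptivity.

Our second result (Theorem 15) removes the tolerance. Fix $c\ge1$, and let $F(\varepsilon)$ be the least cost per request, in excess of $c\cdot\mathrm{opt}$, that can be guaranteed when $\varepsilon$ is known. One algorithm guarantees the least concave majorant $\widehat F(\eta/k)$ for all $\eta$. No better concave guarantee is possible. If responses become available at rate $\beta$ during the execution, then $\widehat F$ is optimal at every point, even against algorithms that know the error.

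From this we derive a complete Pareto frontier (Theorem 18). Up to arbitrarily small slack in the parameters, the guarantee $c\cdot\mathrm{opt}+\mu\eta+O(1)$ is achievable with $\beta$ queries per request if and only if
$$\lambda V_c(\lambda)\le\beta\log\frac{2}{1+2^{-\lambda\mu}}\qquad\text{for all }\lambda>0.$$

Last, Theorem 20 gives a system in which non-adaptive queries cannot attain $\widehat F$. Thus adaptivity has no asymptotic value when the tolerance is known, but it can be necessary otherwise.

**Techniques.** The lower bounds use mutual information, in the spirit of [7]. For error-free responses we apply rate-distortion theory, with online algorithms in the role of codewords. Weissman and Merhav [15] developed this viewpoint for sequential prediction, and we rely on the type covering lemma [16].

To handle errors, we use list decoding [17]. It is known that reliable side information can select the correct member of a list [18]. We have no such information, and our algorithm may never learn which member is correct. Instead, every member makes promises about its own cost, and the arriving requests expose broken promises.

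For unknown error we use codes of variable length, as in communication over channels with unknown noise [19, 20]. Those schemes use shared randomness to decide when to stop. Here the requests take over this role. A feedback rule then adjusts how much the algorithm tries to learn about each part of the input, and a potential function charges these adjustments to the errors.

## 2. Preliminaries

Logarithms are to base 2.

**Definition 1.** *A finite task system has a finite set $S$ of states, an initial state $s_0$, and a finite set $\Sigma$ of requests. Upon seeing request $r$ in state $s$, the algorithm chooses a state $s'$ from a nonempty set $S_r\subseteq S$ and pays $w(s,r,s')\in[0,1]$. The system is* proper *if $w(s,r,s')>0$ whenever $s\ne s'$.*

After scaling, the following are proper: paging with finitely many pages, the server problem on a finite metric, list update on a fixed set of items in the full cost model, and metrical task systems with finitely many states and tasks.

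Let $\mathcal A_m$ be the finite set of deterministic online algorithms, without queries, for inputs of length $m$. We write $A(\sigma)$ for the cost of $A$ on $\sigma$, and $\mathrm{opt}(\sigma)$ for the offline optimum, both from $s_0$. For a fixed $c\ge1$, the *excess* is
$$\Delta(A,\sigma)=A(\sigma)-c\cdot\mathrm{opt}(\sigma)\in[(1-c)m,\ m].$$
Changing the starting state affects only the cost of the first step. This gives the following property.

**Property 2.** *We have $|\mathrm{opt}(\sigma\sigma')-\mathrm{opt}(\sigma)-\mathrm{opt}(\sigma')|\le1$. If an algorithm copies the states of $A$ on $\sigma$ and then those of $A'$ on $\sigma'$, its excess differs from $\Delta(A,\sigma)+\Delta(A',\sigma')$ by at most $c+1$.*

An algorithm with *query rate* $\beta>0$ knows $n$, and asks $k=\lfloor\beta n\rfloor$ yes/no questions about $\sigma\in\Sigma^n$ before the first request. The queries are *adaptive* if they may depend on earlier responses, and *static* otherwise. The algorithm is *paced* if its $t$-th state depends only on the first $\lfloor\beta t\rfloor$ responses, besides its coins and the first $t$ requests. This corresponds to advice that is delivered with each request [6].

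The adversary fixes the input and the positions of the $\eta$ wrong responses without seeing the coins. In our algorithms the queries do not depend on the coins, so the guarantees also hold if errors are chosen after seeing each query. Terms $O(1)$ are independent of $n$, the input and the errors. An algorithm is *$c$-competitive with tolerance $\varepsilon k$* if its expected cost is at most $c\cdot\mathrm{opt}+O(1)$ whenever $\eta\le\varepsilon k$.

**Observation 3.** *Suppose that a procedure asks at most $k$ queries during its execution, chosen deterministically from past requests and responses. Then it can be implemented with adaptive queries that are all asked in advance.*

Indeed, the input and the first $i-1$ responses determine the procedure's $i$-th query. We ask for the correct answer to that query, defined as "no" if it is never posed. Later we replay the procedure on the stored responses.

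We now define the function that governs our results.

**Definition 4.** *For $\lambda>0$, define $V^{(m)}(\lambda)$ by*
$$2^{-\lambda V^{(m)}(\lambda)}=\max_\pi\min_{\sigma\in\Sigma^m}\mathbb E_{A\sim\pi}\,2^{-\lambda\Delta(A,\sigma)}=\min_\nu\max_{A\in\mathcal A_m}\mathbb E_{\sigma\sim\nu}\,2^{-\lambda\Delta(A,\sigma)}.\tag{1}$$
*Here $\pi$ and $\nu$ range over distributions on $\mathcal A_m$ and $\Sigma^m$. The second equality is the minimax theorem.*

**Lemma 5.** *The limit $V(\lambda)=\lim_m V^{(m)}(\lambda)/m$ exists, and $|V^{(m)}(\lambda)-mV(\lambda)|\le c+1$ for all $m$ and $\lambda$.*

*Proof.* Run independent samples from the optimal distributions $\pi$ for lengths $m$ and $m'$, one after the other. Property 2 gives $V^{(m+m')}\le V^{(m)}+V^{(m')}+c+1$.

Conversely, concatenate independent samples from the optimal distributions $\nu$. Once the first part is fixed, any algorithm acts on the second part as a member of $\mathcal A_{m'}$. Hence $V^{(m+m')}\ge V^{(m)}+V^{(m')}-c-1$. Fekete's lemma, applied to $V^{(m)}\pm(c+1)$, proves both claims. □

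**Definition 6.** *For $\rho\ge0$ and $\varepsilon\in[0,1/2]$, let*
$$G(\rho)=\sup_{\lambda>0}\Big(V(\lambda)-\frac\rho\lambda\Big),\qquad F(\varepsilon)=G\big(\beta(1-H(\varepsilon))\big).$$
*Let $\widehat F$ be the least concave majorant of $F$ on $[0,1/2]$. For $\varepsilon>1/2$, set both functions equal to $G(0)$. We write $V_c$ and $G_c$ when $c$ varies, and define $R(\rho)=\inf\{c\ge1:G_c(\rho)\le0\}$.*

The function $G$ takes values in $[1-c,1]$. It is convex, nonincreasing and lower semicontinuous, and hence continuous on $[0,\infty)$. Therefore $F$ and $\widehat F$ are nondecreasing and uniformly continuous.

**Example 7.** *Let the state be a guess of the next request, which is a bit, and let a wrong guess cost 1. Uniform guesses and uniform inputs give $\lambda V(\lambda)=\log\frac2{1+2^{-\lambda}}$. For $\rho\le1$, it follows that $G(\rho)$ is the solution $x\le1/2$ of $H(x)=1-\rho$.*

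| Notation | Description |
|---|---|
| $n,\ \beta,\ k$ | input length, query rate, number of queries |
| $\eta,\ \varepsilon k$ | number of wrong responses, tolerance |
| $\Delta$ | cost minus $c\cdot\mathrm{opt}$ |
| $V(\lambda)$ | value per request of the game (1) |
| $G(\rho),\ R(\rho)$ | optimal excess per request and optimal ratio, with $\rho$ error-free bits per request |
| $F(\varepsilon),\ \widehat F(\varepsilon)$ | $G(\beta(1-H(\varepsilon)))$ and its least concave majorant |

Table 1: Main notation. The interpretations of $G$ and $R$ follow from Theorems 9 and 14.

## 3. Lower bounds for noisy queries

**Overview of the proof.** We draw the input from the distribution $\nu$ in (1), and flip responses independently. Each response then carries at most $1-H(\varepsilon)$ bits about the input, and each bit lowers the expected excess by at most $1/\lambda$. Against a paced algorithm, the adversary gains by making the early responses noisier than the late ones.

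**Analysis.** We start with the value of one bit.

**Lemma 8.** *Let $\sigma$ have the optimal distribution $\nu$ in (1), and let $A\in\mathcal A_m$ be a function of a finitely valued random variable $W$. Then $\mathbb E\,\Delta(A,\sigma)\ge V^{(m)}(\lambda)-I(\sigma;W)/\lambda$.*

*Proof.* By Jensen's inequality,
$$-\lambda\,\mathbb E\Delta-I(\sigma;W)=\mathbb E\log\frac{2^{-\lambda\Delta}\,\nu(\sigma)}{\Pr[\sigma\mid W]}\le\log\mathbb E_W\sum_{\sigma}\nu(\sigma)2^{-\lambda\Delta(A,\sigma)}\le-\lambda V^{(m)}(\lambda).\qquad\square$$

Fix the coins of an algorithm, and flip its $i$-th response independently with probability $\varepsilon_i$. Given the input, the first $u$ responses $Y_1,\dots,Y_u$ are in bijection with the first $u$ flips, even for adaptive queries. Their conditional entropy is thus $\sum_{i\le u}H(\varepsilon_i)$, and
$$I(\sigma;Y_1,\dots,Y_u)\le\sum_{i\le u}\big(1-H(\varepsilon_i)\big).\tag{2}$$

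**Theorem 9 (Lower bound).** *Consider any randomized algorithm with adaptive queries and query rate $\beta$. Let $E_n$ be its largest expected excess over inputs of length $n$ and error patterns with $\eta\le\varepsilon k$. Then $\liminf E_n/n\ge F(\varepsilon)$. If the algorithm is paced, then $\liminf E_n/n\ge\widehat F(\varepsilon)$.*

*Proof.* We may assume $\varepsilon\le1/2$. Take $0\le\varepsilon'<\varepsilon$, or $\varepsilon'=0$ if $\varepsilon=0$. We use independent flips with $\varepsilon'k+O(1)$ errors in expectation. The tolerance is then exceeded with probability $o(1)$, and this event affects the expected excess by $o(n)$. By continuity, it suffices to prove the bounds with $\varepsilon'$ in expectation, for each fixed outcome of the coins.

For the first claim, flip every response with probability $\varepsilon'$. By Lemmas 5 and 8 and by (2), the expected excess is at least
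$$n\Big(V(\lambda)-\frac{\beta(1-H(\varepsilon'))}{\lambda}\Big)-c-1.$$
Taking the supremum over $\lambda$ gives the claim.

For the second claim, write $\widehat F(\varepsilon')=\gamma F(\varepsilon_1)+(1-\gamma)F(\varepsilon_2)$, where $\varepsilon'=\gamma\varepsilon_1+(1-\gamma)\varepsilon_2$ and $1/2\ge\varepsilon_1\ge\varepsilon_2$. We may assume $0<\gamma<1$. Put $\rho_i=\beta(1-H(\varepsilon_i))$, so that $\rho_1\le\rho_2$. Given $\delta>0$, choose $\lambda_i$ with $V(\lambda_i)-\rho_i/\lambda_i\ge G(\rho_i)-\delta$.

We may assume $\lambda_1\le\lambda_2$. Otherwise the line $V(\lambda_1)-\rho/\lambda_1$ has the larger slope. Then either $\lambda_2$ is at least as good at $\rho_1$, or $\lambda_1$ is at least as good at $\rho_2$, and one parameter can be used twice.

Let $n_1=\lfloor\gamma n\rfloor$ and $n_2=n-n_1$. The input is $\sigma'\sigma''$, with the parts drawn independently from the optimal distributions for $(n_1,\lambda_1)$ and $(n_2,\lambda_2)$. Let $Y$ be all the responses, and $Y'$ the first $\lfloor\beta n_1\rfloor$ of them. Flip those in $Y'$ with probability $\varepsilon_1$, and the rest with probability $\varepsilon_2$.

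Put $I_1=I(\sigma';Y')$ and $I_2=I(\sigma'';\sigma',Y)=I(\sigma'';Y\mid\sigma')$. By (2) and the chain rule,
$$I_1\le\rho_1n_1,\qquad I_1+I_2\le I(\sigma'\sigma'';Y)\le\rho_1n_1+\rho_2n_2+1.$$
Since the algorithm is paced, $Y'$ determines how it acts on $\sigma'$. Likewise, $(\sigma',Y)$ determines how it acts on $\sigma''$. By Lemma 8 and Property 2, its expected excess is at least
$$\sum_{i=1}^2\Big(n_iV(\lambda_i)-\frac{I_i}{\lambda_i}\Big)-O(1)\ \ge\ \sum_{i=1}^2n_i\Big(V(\lambda_i)-\frac{\rho_i}{\lambda_i}\Big)-O(1),$$
where we used $1/\lambda_1\ge1/\lambda_2$. This is at least $n(\widehat F(\varepsilon')-\delta)-O(1)$. □

## 4. Optimal algorithms for a known tolerance

We first construct a small family of algorithms that contains a good member for every input (Lemma 11). We then show that noisy responses suffice to compete with the best member of any family of this size (Lemma 13).

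We use the following form of the type covering lemma. It is obtained by taking the union of the covers of the polynomially many types.

**Lemma 10.** [16, Chapter 9] *Let $\mathcal X,\mathcal Y$ be finite sets, let $f:\mathcal X\times\mathcal Y\to\mathbb R$, and let $\ell,\gamma>0$. For a distribution $\nu$ on $\mathcal X$, let $D(\ell,\nu)$ be the minimum of $\mathbb Ef(x,y)$ over joint distributions with $x\sim\nu$ and $I(x;y)\le\ell$. For all large $N$, there is a set of at most $2^{N(\ell+\gamma)}$ words in $\mathcal Y^N$ such that every $x\in\mathcal X^N$ has a word $y$ in the set with*
$$\sum_if(x_i,y_i)\le N\big(\sup_\nu D(\ell,\nu)+\gamma\big).$$

**Lemma 11.** *Let $0<\rho_0\le\rho_1$ and $\delta>0$. There exist $\xi\in(0,\rho_0/4)$ and, for this $\xi$, arbitrarily large $m$ with the following property. For each $\rho\in[\rho_0,\rho_1]$ there is a set $\mathcal C_\rho\subseteq\mathcal A_m$ such that*
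$$|\mathcal C_\rho|\le2^{(\rho-\xi)m}\qquad\text{and}\qquad\min_{A\in\mathcal C_\rho}\Delta(A,\sigma)\le m\big(G(\rho)+\delta\big)\ \text{ for all }\sigma\in\Sigma^m.$$

*Proof.* Choose $\xi$ so that $G(\rho-3\xi)\le G(\rho)+\delta/4$ throughout the range. Let $\rho'$ be the multiple of $\xi$ in $(\rho-3\xi,\rho-2\xi]$. It is positive and takes finitely many values. Choose $m_0\ge8(c+1)/\delta$, and apply Lemma 10 with $\mathcal X=\Sigma^{m_0}$, $\mathcal Y=\mathcal A_{m_0}$, $f=\Delta$, $\ell=\rho'm_0$ and $\gamma=m_0\min\{\xi,\delta/4\}$.

To bound $D(\ell,\nu)$, fix $\lambda$ and let $\pi$ be optimal in (1) for length $m_0$. Draw $\sigma\sim\nu$, and then draw $A$ with probability proportional to $\pi(A)2^{-\lambda\Delta(A,\sigma)}$. The normalizing sum is at least $2^{-\lambda V^{(m_0)}(\lambda)}$, so
$$I(\sigma;A)\le\mathbb E\log\frac{\Pr[A\mid\sigma]}{\pi(A)}\le\lambda\big(V^{(m_0)}(\lambda)-\mathbb E\Delta\big).$$
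The program defining $D$ is convex, and it is strictly feasible because $\ell>0$. Lagrange duality and Lemma 5 give
$$D(\ell,\nu)=\sup_{\lambda>0}\Big(\min\big(\mathbb E\Delta+I/\lambda\big)-\ell/\lambda\Big)\le m_0G(\rho')+c+1.$$

A word of $N$ algorithms, run in succession, is an algorithm for length $m=Nm_0$. There are at most $2^{(\rho'+\xi)m}\le2^{(\rho-\xi)m}$ words. By Property 2, the best one has excess at most $N(m_0G(\rho')+2(c+1)+\gamma)\le m(G(\rho)+\delta)$. □

The next lemma is the usual random coding argument for list decoding [17].

**Lemma 12.** *For each $y\in\{0,1\}^U$, let $B(y)\subseteq\{0,1\}^U$ have at most $2^{U-T}$ elements. If $|\mathcal M|\le2^{T-g}$ with $g>0$, then there is a map $E:\mathcal M\to\{0,1\}^U$ such that $|E^{-1}(B(y))|\le U/g$ for all $y$.*

*Proof.* Choose $E$ uniformly at random, and let $j=\lfloor U/g\rfloor+1$. The probability that some $B(y)$ contains the images of $j$ distinct messages is at most $2^U(|\mathcal M|2^{-T})^j\le2^{U-gj}<1$. □

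Deterministic methods for combining arbitrary algorithms lose a factor that grows with their number. We avoid this loss by making each candidate announce when it will incur its cost.

**Lemma 13.** *Let $\varepsilon<1/2$, $\rho=\beta(1-H(\varepsilon))$ and $\xi,\delta>0$. Let $\mathcal F_n\subseteq\mathcal A_n$ be nonempty, with $|\mathcal F_n|\le2^{(\rho-\xi)n}$. There is a deterministic algorithm with static queries and query rate $\beta$ whose cost, whenever $\eta\le\varepsilon k$, is at most*
$$(1+\delta)\min_{A\in\mathcal F_n}A(\sigma)+O(1).$$

*Proof.* Choose $Q\ge\max\{2,3/\delta\}$ with $H(1/Q)\le\xi/2$. Let $A^*$ be a best member of $\mathcal F_n$ on $\sigma$. Place a *checkpoint* whenever $A^*$ has paid at least $Q$ since the previous checkpoint, or since the start. The set $\Gamma^*$ of checkpoints has size at most $A^*(\sigma)/Q\le n/Q$. In each of the intervals into which it divides the input, $A^*$ pays less than $Q+1$.

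A message is a pair $(A,\Gamma)$, where $A\in\mathcal F_n$ and $\Gamma$ is a set of at most $n/Q$ times. There are at most $2^{(\rho-\xi/2)n}$ messages. Apply Lemma 12 with $U=k$, with Hamming balls of radius $\varepsilon k$, and with $T=k(1-H(\varepsilon))\ge\rho n-1$. For large $n$ we may take $g=\xi n/2-1$, so all lists have size at most a constant $L$. Small $n$ are covered by the additive term.

The queries ask for the bits of $E(A^*,\Gamma^*)$. From the responses, we obtain a list of at most $L$ pairs that contains the true pair. We simulate all their algorithms from the start of the input.

We serve the requests in stages. At the start of a stage, the *deadline* of a pair $(A,\Gamma)$ is the first time in $\Gamma$ not yet served, or $\infty$ if there is none. Choose a surviving pair with the latest deadline, and copy the states of its algorithm $A$. If the cost of $A$ within the stage reaches $Q+1$, discard the pair and end the stage. Otherwise, end the stage at the deadline or at the end of the input.

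Each stage costs at most $Q+3$, including the switch to $A$. The true pair is never discarded. Hence every stage that ends at its deadline contains a checkpoint of $\Gamma^*$. There are at most $L$ other stages. The total cost is thus at most $(Q+3)(A^*(\sigma)/Q+L)$. □

For competitive ratios, we must also avoid a loss of $\delta n$ on inputs whose optimum is small. Consider a proper system, and let $w_0>0$ be a lower bound on the cost of a change of state. Fix an optimal state sequence for the entire input. Divide the input into blocks of length $m$, and let $o_j$ be the cost of this sequence on block $j$.

Call the block *light* if $o_j\le\theta m$, and *heavy* otherwise. A light block has at most $\theta m/w_0$ changes of state. For $\theta\le w_0/2$, the optimal sequence on it is therefore one of at most
$$|S|\,2^{\varphi(\theta)m}\ \textit{ light paths},\qquad\varphi(\theta)=H(\theta/w_0)+(\theta/w_0)\log|S|.\tag{3}$$
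Note that $\varphi(\theta)\to0$ as $\theta\to0$. We treat a path as an algorithm, which chooses an arbitrary allowed state whenever its prescribed state is not allowed.

**Theorem 14 (Value of a noisy response).** *Let $\varepsilon\in[0,1/2)$ and $\rho=\beta(1-H(\varepsilon))$.*

1. *In every finite task system and for every $\delta>0$, there is a deterministic algorithm with static queries whose excess is at most $n(F(\varepsilon)+\delta)+O(1)$ whenever $\eta\le\varepsilon k$.*
2. *In every proper system, the infimum of the competitive ratios $c\ge1$ achievable with tolerance $\varepsilon k$ is $R(\rho)$. This holds for deterministic algorithms with static queries, and also for randomized algorithms with adaptive queries.*

*Proof.* For the first part, let $\mathcal F_n$ consist of the algorithms that run a member of $\mathcal C_\rho$ on each complete block, and a fixed algorithm on the remainder. Apply Lemmas 11 and 13 with accuracy $\delta/3$, taking $m\ge3(c+1)/\delta$.

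For the second part, Theorem 9 shows that a $c$-competitive algorithm requires $G_c(\rho)\le0$. Conversely, suppose $G_c(\rho)\le0$, and let $c'>c$. Choose $\theta$ with $\varphi(\theta)\le\rho/2$, and apply Lemma 11 with $\delta=\theta(c'-c)/2$.

On each block, allow either a member of $\mathcal C_\rho$ or a light path. For large $m$, there are at most $2^{(\rho-\xi/2)m}$ choices per block. Consider the member of the resulting family that copies the optimal sequence on light blocks, and uses the best member of $\mathcal C_\rho$ on heavy blocks.

We charge a heavy block for the switches at both of its ends. For large $m$, it then accounts for at most
$$c(o_j+1)+\delta m+2\le c\,o_j+(c'-c)\theta m\le c'o_j.$$
A light block accounts for $o_j$. This member therefore costs at most $c'\,\mathrm{opt}+O(1)$, and Lemma 13 completes the proof. □

## 5. Pareto-optimality without a tolerance

The algorithm of Theorem 14 is tuned to one error rate. We now give an algorithm that handles all of them.

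**Theorem 15.** *For every finite task system, every $c\ge1$ and all $\beta,\delta>0$, there is a paced randomized algorithm with adaptive queries and query rate $\beta$ such that, for every input and every error pattern,*
$$\mathbb E[\mathrm{cost}]\le c\cdot\mathrm{opt}+n\,\widehat F\Big(\frac{\eta}{\beta n}\Big)+\delta n+O(1).$$

By Theorem 9, no paced algorithm improves on $\widehat F$ at any error rate. The same theorem shows that, even without pacing, every nondecreasing concave guarantee lies above $F$, and hence above $\widehat F$.

**Overview of the proof.** The algorithm works in epochs and maintains a *level* $p$. At level $p$, it tries to learn $\beta(1-H(p))$ bits per request about the current epoch, which gives excess about $F(p)$ per request. It asks queries until it has a plausible candidate, and asks more only when the requests have refuted all candidates. Errors can thus waste queries, but in most epochs they spoil only a few blocks. The level rises after an epoch that uses more than its share of queries, and falls after one that uses less. The main step is to show that the average level is at most about the true error rate.

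**The algorithm.** For $0<p<1/2$, define
$$\kappa(p)=\frac{\log(2(1-p))}{\log((1-p)/p)}=p+\frac{1-H(p)}{\log((1-p)/p)}.$$
Then $p<\kappa(p)\le1/2$, where the upper bound is equivalent to $4p(1-p)\le1$. The function extends continuously with $\kappa(0)=0$ and $\kappa(1/2)=1/2$.

We prove the theorem with $5\delta$ in place of $\delta$. Choose constants in the following order.

1. Choose $\alpha\in(0,1/4)$ so that $F$ and $\widehat F$ vary by at most $\delta$ on intervals of length $5\alpha$.
2. Choose $p_0\in(0,\alpha)$ with $\kappa\le\alpha$ on $[0,p_0]$, and an integer $X\ge2$ with $c/(X-1)\le\delta$.
3. Choose $0<h\le\min\{p_0,\alpha/(2X)\}$ so that $\kappa$ varies by at most $\alpha$ on intervals of length $hX$.
4. Take $\xi$ and $m\ge(c+1)/\delta$ from Lemma 11, for the range $[\beta(1-H(1/2-\alpha)),\beta]$. Put $L=X\beta/\xi$.
5. Choose an integer $J\ge cL/\delta$ such that, with $M=Jm$ and $K=\beta M$, we have $K\ge1/\alpha$. Put $U=\lfloor XK\rfloor$.

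An *epoch* consists of $J$ blocks of $m$ requests. The first $\lceil1/(2h)\rceil+1$ epochs and any final incomplete epoch are served arbitrarily, without queries. Number the remaining epochs $1,\dots,N$. Let $u_j\le U$ be the number of queries in epoch $j$, and put $x_j=u_j/K$. The levels are
$$p_1=p_0,\qquad p_{j+1}=\max\{p_0,\ p_j+h(x_j-1)\}.\tag{4}$$

If $p_j>1/2-\alpha$, the epoch is *silent*. The algorithm asks nothing, and runs a fresh sample from a distribution on $\mathcal A_M$ whose expected excess is at most $MG(0)+c+1$ on every input. Any limit point, as $\lambda\to0$, of the optimal distributions $\pi$ in (1) has this property. Indeed, $-\lambda^{-1}\log\mathbb E\,2^{-\lambda\Delta}\to\mathbb E\Delta$ uniformly in $\pi$, and $V^{(M)}(\lambda)\le MG(0)+c+1$. This is our only use of randomness.

Otherwise, write $p=p_j$ and $\mathcal C=\mathcal C_{\beta(1-H(p))}$. The messages are the elements of $\mathcal C^J$. The *true message* lists the best member of $\mathcal C$ for each block, with a fixed rule for ties. The algorithm can compute each entry as soon as the corresponding block is over.

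For $v,y\in\{0,1\}^U$, let $e_u$ be the number of disagreements in their first $u$ positions. Put $v$ in $B(y)$ if, for some $u\le U$,
$$e_u\le pK+\kappa(p)(u-K).\tag{5}$$
With $T=K(1-H(p))$, condition (5) is equivalent to
$$(2(1-p))^{u-e_u}(2p)^{e_u}\ge2^T.$$
For uniformly random $v$, the left side is a nonnegative martingale of mean 1. By the maximal inequality, $|B(y)|\le2^{U-T}$. There are at most $2^{T-\xi M}$ messages, so Lemma 12 gives an encoding $E$ whose lists have size at most $L$.

The queries of the epoch ask for successive bits of the encoding of the true message. A message is *admitted* once its encoding satisfies (5) for some prefix of the responses received. It is *live* if it has been admitted and agrees with the true message on all completed blocks.

Before each block, the algorithm asks queries until there is a live message or it has asked $U$ queries in this epoch. If there is a live message, it selects one and runs its entry on the block. If there is none, it serves the block arbitrarily.

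**Analysis.** A level can rise only from a value at most $1/2-\alpha$, and by at most $hX$. Thus all levels lie in $[p_0,1/2-\alpha/2]$. Summing (4) gives
$$\sum_{i\le j}x_i\le j+\frac1{2h}\qquad\text{for all }j.\tag{6}$$
At least $(j+1/(2h))M$ requests precede epoch $j$. By (6) and Observation 3, the algorithm is paced and has query rate $\beta$.

**Lemma 16.** *The expected excess is at most $M\sum_{j=1}^NF(p_j)+4\delta n+O(1)$.*

*Proof.* The junction terms of Property 2 add at most $c+1\le\delta m$ per block. A silent epoch contributes at most $MG(0)+2(c+1)\le M(F(p_j)+3\delta)$.

In any other epoch, a block served with the true entry has excess at most $m(F(p_j)+\delta)$. Every block has excess at most $m\le m(F(p_j)+c)$. A message that supplies a wrong entry is never live again, and at most $L$ messages are admitted in the epoch. If $u_j<U$, a live message was always available, so the epoch contributes at most
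$$M(F(p_j)+2\delta)+Lcm\le M(F(p_j)+3\delta).$$

An epoch with $u_j=U$ contributes at most $cM$ more. It has $x_j\ge X-1$, so by (6) there are at most $N/(X-1)+O(1)$ such epochs. Together they add at most $\delta n+O(1)$. □

**Lemma 17.** *The levels satisfy $\sum_{j=1}^Np_j\le\eta/K+4\alpha N+O(1)$.*

*Proof.* Let $\eta_j$ be the number of errors in epoch $j$. We claim that
$$\eta_j\ge K\big(p_j+\kappa(p_j)(x_j-1)\big)-1.\tag{7}$$
If $u_j=0$, the right side is negative. Suppose that $u_j\ge1$. Once the true message is admitted, it stays live and no more queries are asked in the epoch. It therefore violated (5) at $u=u_j-1$. Its disagreements with the responses are exactly the errors, and (7) follows.

Define the potential $\Phi(p)=\int_0^p\kappa(t)\,dt$, and let $p'=p_j+h(x_j-1)\ge0$. Since $|p'-p_j|\le hX$,
$$\Phi(p')-\Phi(p_j)\le h\,\kappa(p_j)(x_j-1)+h\alpha|x_j-1|.$$
If $p_{j+1}\ne p'$, then $p_0-h\le p'<p_0=p_{j+1}$. In all cases, therefore, $\Phi(p_{j+1})-\Phi(p')\le h\alpha$.

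Sum over $j$, and use $\Phi(p_{N+1})\ge\Phi(p_1)$, the bound $|x_j-1|\le x_j+1$, and (6). We obtain
$$\sum_j\kappa(p_j)(x_j-1)\ge-\alpha\sum_j(x_j+2)\ge-3\alpha N-O(1).$$
Summing (7) and using $1/K\le\alpha$ proves the lemma. □

*Proof of Theorem 15.* Assign level 0 to the $O(1)$ requests outside the numbered epochs. By Lemma 17, the average level over all requests is at most $\eta/(\beta n)+5\alpha$ for large $n$. Since $\widehat F$ is concave, nondecreasing and at least $F$,
$$M\sum_jF(p_j)\le n\widehat F\Big(\frac\eta{\beta n}+5\alpha\Big)+O(1)\le n\widehat F\Big(\frac\eta{\beta n}\Big)+\delta n+O(1).$$
Lemma 16 completes the proof. □

For proper systems and guarantees that are linear in the error, we can eliminate the term $\delta n$. Let $\beta>0$, $c\ge1$ and $\mu\ge0$. Call $(\beta,c,\mu)$ *achievable* if, for every $\delta>0$, some randomized algorithm with adaptive queries and query rate $\beta+\delta$ satisfies
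$$\mathbb E[\mathrm{cost}]\le(c+\delta)\,\mathrm{opt}+(\mu+\delta)\,\eta+O(1)$$
for all inputs and error patterns.

**Theorem 18 (Pareto frontier).** *In a proper system, $(\beta,c,\mu)$ is achievable if and only if*
$$\lambda V_c(\lambda)\le\beta\log\frac2{1+2^{-\lambda\mu}}\qquad\text{for all }\lambda>0.\tag{8}$$

*Proof.* For $x\ge0$, we have
$$\max_{0\le\varepsilon\le1/2}\big(H(\varepsilon)-x\varepsilon\big)=\log(1+2^{-x}).\tag{9}$$
Hence (8) is equivalent to $F(\varepsilon)\le\mu\beta\varepsilon$ for all $\varepsilon$, and thus to $\widehat F(\varepsilon)\le\mu\beta\varepsilon$ for all $\varepsilon$.

If the triple is achievable, Theorem 9 gives (8) for $(\beta+\delta,c+\delta,\mu+\delta)$. Since $V_c\le V_{c+\delta}+\delta$, letting $\delta\to0$ proves necessity.

Conversely, assume (8), and let $\delta\le1$. Choose $\theta\le\delta^2/64$ with $\varphi(\theta)\le\delta/24$, and put $\gamma=\delta\theta/2$. For all large $m$, Theorem 15 gives an algorithm $B$ whose expected cost on inputs of length $m$ is at most $c\cdot\mathrm{opt}+\mu\eta+\gamma m$.

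For each block of length $m$, we ask the queries of $B$, together with $\ell=\lfloor\delta m\rfloor$ queries for a *header*. The header either declares the block heavy or specifies the light path that the optimal sequence takes on it. By the Gilbert-Varshamov bound, there is a code of length $\ell$ and distance at least $\ell/4$ with at least $2^{\ell/6}$ words. By (3), this suffices to encode all headers when $m$ is large. We decode to a nearest codeword, so a wrong header requires at least $\ell/8\ge\delta m/16$ errors.

If the decoded header says "heavy", we run $B$. Otherwise we follow the specified path. Should our cost in the block exceed $\theta m+1$, we join $B$, simulated from the start of the block. Let $\eta_j$ count all errors in the queries of block $j$.

*Case 1: the header is correct and the block is light.* We never join $B$, and we pay $o_j$ apart from a possible switch at the start. That switch costs at most 1 and occurs only after a block in another case, to which we charge it.

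*Case 2: the header is correct and the block is heavy.* Since $o_j>\theta m$, for large $m$ the block accounts in expectation for at most
$$c(o_j+1)+\mu\eta_j+\gamma m+2\le(c+\delta)o_j+\mu\eta_j.$$

*Case 3: the header is wrong.* Since $\delta\eta_j\ge\delta^2m/16$, for large $m$ the block accounts in expectation for at most
$$c(o_j+1)+\mu\eta_j+(\gamma+\theta)m+4\le c\,o_j+(\mu+\delta)\eta_j.$$

Summing over the blocks proves sufficiency. □

Robustness can be added at arbitrarily small cost. The method of Blum and Burch [21] combines this algorithm with any competitive algorithm that uses no queries, and loses only a factor $1+\delta$ and an additive constant.

**Example 19.** *Consider paging, with costs measured in page faults and $c=1$. The one-bit algorithm of [2] and Theorem 9 give $G(1)\le0$. Since $35(1-H(0.4))>1$, Theorem 14 yields the claim made in the introduction.*

*Moreover, $G(0)\le1$, so convexity gives $G(\rho)\le\max\{0,1-\rho\}$. For $\beta=2$, we get $F(\varepsilon)\le\max\{0,2H(\varepsilon)-1\}$. By (9), the triple $(2,1,\log(1+\sqrt2))$ is achievable. Thus slightly more than two queries per request give expected cost $(1+\delta)\,\mathrm{opt}+1.28\,\eta+O(1)$, for every cache size.*

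### 5.1. A note on static queries

By Theorem 14, static queries are optimal for a known tolerance. We now show that they cannot replace adaptive queries in Theorem 15.

Let a request be a pair $(a,b)\in\{0,1\}^{250}\times\{0,1\}^{1000}$. A state is a string of length 250 or 1000, and every state is always allowed. The cost depends only on the state $s$ held *before* the request. It is 0 if $s=b$, it is $1/2$ if $s=a$, and it is 1 otherwise. Thus $\mathrm{opt}\le1$. Take $\beta=1000$ and $c=1$.

**Theorem 20.** *In this system, for large $n$, some algorithm with adaptive queries has expected cost at most $0.001n$ when $\eta=0$, and at most $0.25n$ when $\eta\le k/20$. Every randomized algorithm with static queries that meets the first guarantee has expected cost at least $0.27n$ for some input and some error pattern with $\eta\le k/20$.*

*Proof.* One can ask for all the strings $a$, or for all the strings $b$. Theorem 9 therefore gives $G(250)\le1/2$ and $G(1000)\le0$. Together with $G(0)\le1$, convexity and (9), this yields
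$$F(\varepsilon)\le\max\{\tfrac23H(\varepsilon),\ 2H(\varepsilon)-1\}\le\tfrac23H(\varepsilon)+\varepsilon\qquad(0\le\varepsilon\le1/2).$$
The last function is concave, vanishes at 0, and is below $0.241$ at $1/20$. Theorem 15 proves the first claim.

For the second claim, draw the requests $(a_t,b_t)$ independently and uniformly. Let $Y^0$ be the correct responses, and let $P_t$ consist of the coins and the first $t-1$ requests. By the chain rule and the independence of $a_t$ and $b_t$,
$$\sum_t\big(I(a_t;Y^0\mid P_t)+I(b_t;Y^0\mid P_t)\big)\le1000n.$$
By Fano's inequality, guessing a uniform $q$-bit string with probability $x$ requires at least $xq-1$ bits of information. Without errors, the algorithm must guess $b_t$ at least $0.998n$ times in expectation. Hence $\sum_tI(b_t;Y^0\mid P_t)\ge997n$, and so $\sum_tI(a_t;Y^0\mid P_t)\le3n$.

Now flip each response independently with probability $\varepsilon'<1/20$, obtaining $Y$. Since the queries are static, $Y$ is $Y^0$ with independent noise added. Thus $I(a_t;Y\mid P_t)\le I(a_t;Y^0\mid P_t)$, and the expected number of correct guesses of $a_t$ is at most $4n/250$.

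By (2), the chain rule and Fano's inequality, the expected number of correct guesses of $b_t$ is at most $n(1-H(\varepsilon')+0.001)$. The expected cost is therefore at least $n(H(\varepsilon')-0.009)$. This exceeds $0.277n$ when $\varepsilon'$ is close enough to $1/20$. The event $\eta>k/20$ has probability $o(1)$, which completes the proof. □

## 6. Discussion

We determined the value of noisy query predictions in finite task systems. The limits of $1/4$ and $1/3$ for correcting errors do not apply to these problems, because a wrong candidate can be tested against the input and abandoned at bounded cost. This also distinguishes them from the sequencing problems of [13], where a single wrong choice can determine the competitive ratio.

Our results are information-theoretic. The codes are obtained by probabilistic arguments, the queries are unrestricted, and the additive constants depend on the system and on the accuracy. It would be interesting to approach the same bounds with simple queries, and to find $V_c$ in closed form for paging or the server problem. Two further questions remain open. One is the frontier of Theorem 18 for deterministic algorithms. The other is to determine which non-concave guarantees between $F$ and $\widehat F$ are achievable by algorithms that are not paced.
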